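# Quantum State Tomography of Subsystems: When Is the Product SIC POM the Best Measurement of All?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare product SIC POMs with arbitrary entangled measurements for estimating all $m$-party reduced states of a $k$-party system. For qubits and all sufficiently large $k$, we prove that the product SIC POM attains exactly the least mean squared error among adaptive single-copy protocols if and only if $9(m-1)\le 5(k-1)$. In this range, any entangled outcome makes a protocol strictly worse. For local dimension $q$, the fraction $5/9$ is replaced by $(q^2+q-1)/(q+1)^2$. We then determine the limiting advantage of entangled measurements in a window of width $\sqrt k$ around the threshold, and its exponential growth rate beyond the window. The proof rests on a new family of sharp monogamy inequalities for sector lengths.

## I. Introduction

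Quantum state tomography infers an unknown state from measurements on many copies. For a composite system, the experimenter must decide whether to measure the parties separately or together. Separate measurements are much easier, so one would like to know exactly when they entail a loss of efficiency.

Symmetric informationally complete (SIC) probability operator measurements (POMs) are natural benchmarks, since they minimize the mean squared error (MSE) of linear tomography [1]. Zhu and Englert [2] proved that a product of SIC POMs is optimal among product measurements. They also showed that, for $k$ parties of dimension $q$, its MSE exceeds that of the joint SIC POM by a factor of about $(1+1/q-1/q^2)^k$. An exponential gap persists for adaptive single-qubit measurements [3].

That comparison concerns the global state. Often one wants the reduced states of all groups of $m$ parties instead, and local measurements are the usual choice for this task [4,5]. Entangled measurements are known to help for particular families of observables [6]. It is thus natural to ask how large the groups must be before the joint advantage of Ref. [2] appears. The answer is not obvious even for small $m$, because a joint measurement on any single group estimates that group better than the product SIC POM does.

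The single-copy cost of estimating Pauli observables is governed by weighted sums of squared expectation values [7,8]. Here the relevant sums are the sector lengths $A_w$. Wyderka and Gühne [9] conjectured that product states of $k$ qubits maximize $A_w$ once $k$ is large enough, and proved it for $w\le3$. The conjecture was subsequently proved for $w=4,5$ [10], and for every $w$ with $k$ exponentially large in $w$ [11]. Bounds on individual sectors cannot locate our threshold, however. For qubits they fail once $w-1>(k-1)/2$, whereas the product SIC POM remains optimal beyond that point.

In this article, we find the threshold and the advantage on either side of it. Let $R$ be the ratio of the MSE of the product SIC POM to the best possible MSE. For qubits and large $k$, the results are as follows.

| Size of the groups | Advantage of the best measurement |
|---|---|
| $9(m-1)\le5(k-1)$ | $R=1$ exactly |
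| $9(m-1)>5(k-1)$ | $R>1$ |
| $m=5k/9+s\sqrt k$, with $s>0$ | $R\to\exp(27s^2/20)$ |
| $m=fk$, with $f>5/9$ | $R=e^{k\Lambda(f)+o(k)}$, with $\Lambda(f)>0$ explicit |

The last line recovers the rate $(5/4)^k$ of Ref. [2] at $f=1$. All results are proved for every local dimension.

Section II reduces the problem to an inequality for sector lengths. Section III proves that inequality and establishes the threshold. Section IV treats the regime beyond the threshold and the mean trace distance. Section V is a summary.

## II. Setting up the problem

### A. Tomography of subsystems

Fix the local dimension $q\ge2$, and put $d=q^k$. A *protocol* measures $N$ copies of a state $\rho$ one at a time. Each measurement is an arbitrary finite POM on all $k$ parties and may depend on earlier results. For every set $M$ of $m$ parties, the protocol returns an unbiased estimator $\hat\rho_M$ of the reduced state. Its scaled MSE is

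$$
\mathcal E(\rho)=N\binom km^{-1}\sum_{|M|=m}\mathrm E\,\|\hat\rho_M-\rho_M\|_{\rm HS}^2 .
$$

Let $\mathcal E^{\rm opt}$ be the infimum of $\max_\rho\mathcal E(\rho)$ over protocols.

With the product SIC POM, the scaled MSE of the group $M$ is $(q^2+q-1)^m-\mathrm{tr}(\rho_M^2)$ [2]. Its worst case is therefore

$$
\mathcal E^{\rm prod}=(q^2+q-1)^m-q^{-m},
$$

and we define $R=\mathcal E^{\rm prod}/\mathcal E^{\rm opt}\ge1$. Every product of rank-one tight informationally complete (IC) measurements has the same MSE, so nothing below depends on the existence of SIC POMs.

We shall use the constants

$$
\gamma=(q-1)(q+1)^2,\quad p_*=\frac{\gamma}{1+\gamma},\quad \beta_0=1-\frac1q,\quad
\alpha_*=\frac{\beta_0}{p_*}=\frac{q^2+q-1}{(q+1)^2}.
$$

For qubits they equal $9$, $9/10$, $1/2$, and $5/9$. We write $B_p(w)=\binom mw p^w(1-p)^{m-w}$ for the binomial distribution.

### B. Sector lengths and the optimal error

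Choose Hermitian operators $\tau_0=1,\tau_1,\dots,\tau_{q^2-1}$ with $\mathrm{tr}(\tau_a\tau_b)=q\delta_{ab}$. A *string* $W$ is a tensor product of $k$ of them. Its support is the set of parties with a nonidentity factor, and its weight $|W|$ is the size of the support. There are $K_w=\binom kw(q^2-1)^w$ strings of weight $w$. The sector lengths of a state $\sigma$ and their normalized versions are

$$
A_w(\sigma)=\sum_{|W|=w}[\mathrm{tr}(W\sigma)]^2,\qquad a_w(\sigma)=\frac{A_w(\sigma)}{\binom kw(q-1)^w}.
$$

They are convex in $\sigma$. Pure product states have $a_w=1$ for all $w$. Moreover, $a_1\le1$, with equality only for pure product states. A bar will denote the average over an ensemble of states.

For every $N$, the optimal error is

$$
\mathcal E^{\rm opt}=(q^2+q-1)^m\,\inf\sum_{w=1}^m\frac{B_{p_*}(w)}{\bar a_w},
\tag{1}
$$

where the infimum runs over finite ensembles of pure states. The derivation adapts the usual frame argument [1,2].

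For the lower bound, use the coordinates $x_W=\mathrm{tr}(W\rho)$. The squared error of the group $M$ is $q^{-m}\sum_W(\hat x_W-x_W)^2$, summed over strings supported in $M$. Run the protocol on $\rho=1/d$, choose one of the $N$ steps uniformly, and let $\sigma=\Pi/\mathrm{tr}\,\Pi$ be the normalized outcome observed there. By the chain rule, the Fisher information of the whole record about $x_W$ is $N\,\mathrm E[\mathrm{tr}(W\sigma)]^2$.

A string of weight $w$ is supported in a fraction $\binom mw/\binom kw$ of the groups. The Cramér–Rao bound and the inequality of harmonic and arithmetic means thus give

$$
\mathcal E(1/d)\ge q^{-m}\sum_{w=1}^m\frac{\binom mw}{\binom kw}\frac{K_w^2}{\bar A_w}
=q^{-m}\sum_{w=1}^m\binom mw\frac{\gamma^w}{\bar a_w}.
\tag{2}
$$

Decomposing each $\sigma$ into pure states can only lower the right side. Since $1+\gamma=q(q^2+q-1)$, this proves one half of Eq. (1).

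Conversely, take an ensemble with $\bar a_1,\dots,\bar a_m>0$. Symmetrize it by permuting the parties and applying independent local unitaries from a finite weighted unitary 2-design. By Schur's lemma,

$$
\mathrm E\,\sigma=1/d,\qquad \mathrm E[\mathrm{tr}(W\sigma)\,\mathrm{tr}(W'\sigma)]=\delta_{WW'}\bar A_w/K_w\quad(w=|W|).
$$

The operators $d\Pr(\sigma)\,\sigma$ therefore form a POM, and $\hat x_W=(K_w/\bar A_w)\,\mathrm{tr}(W\sigma)$ is unbiased.

The sum $\sum_{|W|=w}\hat x_W^2$ is constant on the orbit of each original state, and the probability of an orbit does not depend on $\rho$. Hence this sum has mean $K_w^2/\bar A_w$ for every $\rho$. After averaging over $N$ copies, $\mathcal E(\rho)$ is at most the right side of Eq. (2), with equality at $\rho=1/d$. This proves Eq. (1).

Bias does not help when $N\to\infty$. For a smooth prior supported on $\rho\ge(1-\epsilon)/d$, the Fisher information obeys the same bound up to a factor $(1-\epsilon)^{-1}$. The van Trees inequality [12] then yields the lower bound in Eq. (1) for arbitrary estimators, on letting $N\to\infty$ and $\epsilon\to0$.

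### C. A criterion for optimality

Define

$$
\Psi_p(\sigma)=\sum_{w=0}^mB_p(w)\,a_w(\sigma).
$$

*The product SIC POM is optimal if and only if $\Psi_{p_*}(\psi)\le1$ for every pure state $\psi$.* Indeed, $a_0=1$ gives

$$
\sum_{w=1}^mB_{p_*}(w)\Big(\frac1{\bar a_w}-1\Big)=1-\bar\Psi_{p_*}+\sum_{w=1}^mB_{p_*}(w)\frac{(1-\bar a_w)^2}{\bar a_w}.
$$

If $\Psi_{p_*}\le1$ on pure states, the same holds on all states, and the right side is nonnegative. It can vanish only if $\bar a_1=1$. In that case, every outcome of an optimal protocol must be a multiple of a pure product state.

If instead $\Psi_{p_*}(\psi)>1$, choose $\psi$ with probability $\epsilon$ and a product state otherwise. The right side becomes $-\epsilon[\Psi_{p_*}(\psi)-1]+O(\epsilon^2)$, which is negative for small $\epsilon$.

## III. The threshold for product SIC POMs

In this section we prove our main result.

*For each $q$ there is a number $k_0$ such that, for all $k\ge k_0$ and $1\le m\le k$,*

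$$
R=1\quad\Longleftrightarrow\quad m-1\le\alpha_*(k-1).
\tag{3}
$$

*The condition is necessary for every $k$. For $m\le3$, it is also sufficient for every $k$.*

We prove a more general monogamy relation. Fix $p\in(\beta_0,1)$ and put $\alpha=\beta_0/p$. Then, for all sufficiently large $k$,

$$
\max_\sigma\Psi_p(\sigma)=1\quad\Longleftrightarrow\quad m-1\le\alpha(k-1).
\tag{4}
$$

By Sec. II C, Eq. (3) is the case $p=p_*$. It is convenient to write

$$
r=\frac2\alpha-1,\qquad b=r-1>0,\qquad \eta=2\Big(\frac m\alpha-k\Big),
$$

so that the condition in Eq. (4) reads $\eta\le b$.

### A. Counting antisymmetric pairs

Take two copies of a pure state $\psi$. Let $F_i$ swap the two copies of party $i$, and let $n_i=(1-F_i)/2$. We regard $t=\sum_i n_i$ as a random variable in the state $\psi\otimes\psi$. Its distribution is essentially the shadow enumerator of Rains [13,14]. Since $\prod_iF_i$ fixes $\psi\otimes\psi$, the variable $t$ is always even.

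Completeness of the operator basis gives

$$
\Sigma_i:=\sum_{a\ge1}\tau_a\otimes\tau_a=qF_i-1=(q-1)\Big(1-\frac{2n_i}{\beta_0}\Big).
$$

Thus $a_w$ is the expectation of $\prod_{i\in S}(1-2n_i/\beta_0)$ for a uniformly random set $S$ of size $w$. Choose a random group $M$ and keep each member with probability $p$. This shows that $\Psi_p$ is the expectation of $\prod_{i\in M}(1-2n_i/\alpha)$. Equivalently,

$$
\Psi_p(\psi)=\mathrm E\,\kappa(t),\qquad
\kappa(t)=\binom km^{-1}[y^m]\,(1+y)^{k-t}(1-ry)^t,
\tag{5}
$$

where $[y^m]$ extracts the coefficient of $y^m$. In particular,

$$
\kappa(0)=1,\qquad\kappa(1)=-1-\frac\eta k,\qquad
\kappa(2)=1+\frac{2m}{\alpha k}\,\frac{\eta-b}{k-1}.
\tag{6}
$$

Suppose two parties are entangled and all others are in a pure product state. Then $t\in\{0,2\}$ and $\Pr(t=2)>0$, so $\Psi_p>1$ whenever $\eta>b$. This proves necessity in Eq. (4).

Sufficiency is harder, because $|\kappa(k)|=r^m$ is exponentially large. We must show that large values of $t$ contribute little *relative to* $\Pr(t\ge4)$. An absolute error bound, however small, would not give the exact constant $1$.

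### B. A relative bound from the Schmidt rank

For complex $\theta$, write

$$
L_i=1+(\theta-1)n_i=c_0+c_1\Sigma_i,\qquad c_1=\frac{1-\theta}{2q},\quad c_0=1-(q-1)c_1,
$$

and define

$$
\mu(\theta)=\max\{|c_0|,|c_1|\}+(q-1)|c_1|\ge1 .
$$

We claim that, for every pure state and every integer $\ell\ge1$,

$$
\Big|\mathrm E\Big[\theta^t-\sum_{j<\ell}\binom tj(\theta-1)^j\Big]\Big|
\le q^{2\ell}\,|\theta-1|^\ell\,\mu(\theta)^k\;\mathrm E\binom t\ell .
\tag{7}
$$

First let $U$ be a set of parties, $L_U=\prod_{i\in U}L_i$, and let $u,v,u',v'$ be unit vectors of the $k$-party system. Then

$$
|\langle u\otimes v|L_U|u'\otimes v'\rangle|\le\mu^k .
\tag{8}
$$

To see this, put $c=\max\{|c_0|,|c_1|\}$ and expand $L_U$ in the operators $W\otimes W$. The Cauchy–Schwarz inequality bounds the left side by the geometric mean of

$$
\sum_{\mathrm{supp}\,W\subseteq U}c^{|U|-|W|}|c_1|^{|W|}\,|\langle u|W|u'\rangle|^2
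=\Big\langle u\otimes u'\Big|\prod_{i\in U}(c+|c_1|\Sigma_i)\Big|u'\otimes u\Big\rangle
$$

and the same expression for $v,v'$. The eigenvalues of $\Sigma_i$ are $q-1$ and $-q-1$. Since $c\ge|c_1|$, each factor has norm $\mu$, which proves Eq. (8).

Next expand $\theta^t=\prod_iL_i$ in the products $n_J=\prod_{i\in J}n_i$. Group the sets of size at least $\ell$ according to their $\ell$ smallest elements. This gives

$$
\theta^t-\sum_{j<\ell}\binom tj(\theta-1)^j=(\theta-1)^\ell\sum_{|J|=\ell}n_J\prod_{i>\max J}L_i .
$$

The projector $n_J$ acts on only $\ell$ parties in each copy. Hence $\xi_J=n_J(\psi\otimes\psi)$ has Schmidt rank at most $q^{2\ell}$ across the two copies. The squared sum of its Schmidt coefficients is at most $q^{2\ell}\|\xi_J\|^2$, so Eq. (8) implies

$$
|\langle\xi_J|L_U|\xi_J\rangle|\le q^{2\ell}\mu^k\|\xi_J\|^2 .
$$

Summing over $J$ and using $\sum_J\|\xi_J\|^2=\mathrm E\binom t\ell$ proves Eq. (7).

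### C. Evaluation near the threshold

Suppose that $k\to\infty$ with $\eta=O(\sqrt k)$. We shall construct a real function $\chi$, independent of $\psi$, with $\chi(0)=1$, $\chi(2)=\kappa(2)$, and

$$
|\Psi_p(\psi)-\mathrm E\,\chi(t)|\le e^{-ck}\Pr(t\ge4).
\tag{9}
$$

Here and below, $c$ denotes a positive constant that may change from line to line. Uniformly in even $t\in[0,k]$, the function will satisfy

$$
\chi(t)=\exp\frac{\eta t-bt^2}{k}+o(1),
\tag{10}
$$

and, if $\eta=O(1)$,

$$
\chi(t)=1+\frac tk\,[\eta-b(t-1)]+O(t^3k^{-3/2}).
\tag{11}
$$

All estimates are uniform for $p$ in a compact subinterval of $(\beta_0,1)$.

*The contour.* By Eq. (5),

$$
\kappa(t)=\binom km^{-1}\oint\frac{dy}{2\pi i}\,\frac{(1+y)^k}{y^{m+1}}\,\theta(y)^t,\qquad\theta(y)=\frac{1-ry}{1+y}.
$$

The function $(1+y)y^{-\alpha}$ is stationary at $y_0=\alpha/(1-\alpha)>1$. Call its value there $e^h$. Stirling's formula gives $\binom km=e^{kh+O(\sqrt k)}$.

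For a small fixed $\delta>0$, integrate over the two arcs

$$
\Gamma_1:\ y=y_0\cos\phi\;e^{i\phi}\quad(|\phi|\le\delta),\qquad
\Gamma_2:\ y=y_0\cos\delta\;e^{i\phi}\quad(\delta\le\phi\le2\pi-\delta).
$$

Together they wind once around the origin. Let $\kappa_1$ and $\kappa_2$ be their contributions, both of which are real. We take $y_0\cos\delta>1$, so that $\theta$ is bounded on the contour.

*The arc $\Gamma_2$.* Substituting $\theta(y)$ into the definition of $\mu$ gives

$$
\nu(y):=|1+y|\,\mu(\theta(y))=\max\big\{|1+(1-p)y|+p|y|,\ |y|/\alpha\big\}.
$$

For small $\delta$, we have

$$
\max_{\Gamma_2}\nu(y)|y|^{-\alpha}<e^h.
\tag{12}
$$

For the second entry of the maximum, this follows from $|y|<y_0$ and $y_0^{1-\alpha}/\alpha=e^h$. The first entry is at most $(1+|y|)(1-c\delta^2)$, because $p<1$ and $|\arg y|\ge\delta$. Stationarity at $y_0$ gives $(1+|y|)|y|^{-\alpha}=e^h[1+O(\delta^4)]$, and Eq. (12) follows.

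Let $Q(t)$ be the integral over $\Gamma_2$ with $\theta^t$ replaced by $\sum_{j\le2}\binom tj(\theta-1)^j$. Then $Q=\kappa_2$ at $t=0,1,2$. Since $|1+y|\le\nu(y)$, Eq. (12) shows that $|Q(t)|\le e^{-ck}$ for $0\le t\le k$.

Define $\chi=\kappa_1+Q$. Equation (7) with $\ell=3$, together with Eq. (12), gives

$$
|\mathrm E[\kappa_2(t)-Q(t)]|\le e^{-ck}\,\mathrm E\binom t3 .
$$

Because $t$ is even, $\mathrm E\binom t3\le k^3\Pr(t\ge4)$. This proves Eq. (9).

*The arc $\Gamma_1$.* Here $|y|^2=y_0\,\mathrm{Re}\,y$, which is equivalent to $|\theta|=1$. Write $\theta=-e^{i\omega}$, so that $y=(1+e^{i\omega})/(r-e^{i\omega})$. Taylor expansion gives

$$
\ln(1+y)-\alpha\ln y=h-\frac{\omega^2}{4b}+O(|\omega|^3),\qquad
\ln\frac y{y_0}=\frac{i\omega}{\alpha b}+O(\omega^2).
$$

Since $m=\alpha k+\alpha\eta/2$, it follows that $(-1)^t\kappa_1(t)=\int e^{it\omega}G(\omega)\,d\omega$, where

$$
G(\omega)=Z\exp\Big[-\frac{k\omega^2}{4b}-\frac{i\eta\omega}{2b}+O\big(k|\omega|^3+|\eta|\omega^2+|\omega|\big)\Big]
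$$

and $Z>0$ does not depend on $t$ or $\omega$. For small $\delta$ and large $k$, we have $|G|=O(Ze^{-k\omega^2/8b})$ on the arc. Rescaling $\omega$ by $\sqrt k$ and using dominated convergence, we obtain, uniformly in $t$,

$$
(-1)^t\kappa_1(t)=Z\sqrt{\frac{4\pi b}k}\,\Big\{\exp\Big[-\frac bk\Big(t-\frac\eta{2b}\Big)^2\Big]+o(1)\Big\}.
$$

The normalization $\kappa_1(0)=1-Q(0)=1+o(1)$ determines $Z$ and proves Eq. (10). It also gives $\int|\omega|^3|G|\,d\omega=O(k^{-3/2})$.

Finally, for $|z|=1$,

$$
\Big|z^t-\sum_{j\le2}\binom tj(z-1)^j\Big|\le\binom t3|z-1|^3 .
$$

Hence $(-1)^t\kappa_1(t)$ differs by $O(t^3k^{-3/2})$ from its quadratic interpolation at $t=0,1,2$. If $\eta=O(1)$, Eq. (6) shows that the three interpolated values are $1$, $1+\eta/k$, and $1+2(\eta-b)/k$, up to $O(k^{-2})$. This proves Eq. (11).

### D. Optimality below the threshold

For $m\le k'\le k$, the value of $\Psi_p$ on a $k$-party state is the average of its values on the $k'$-party reduced states. By convexity, the bound $\Psi_p\le1$ for pure states of $k'$ parties therefore implies it for all states of $k\ge k'$ parties. This lifting argument is due to Ref. [9].

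*Large $m$.* It suffices to treat the smallest $k$ with $\eta\le b$, for which $b-2<\eta\le b$. For $t\ge4$ we have $\eta-b(t-1)\le-bt/2$. By Eq. (11), there is thus a fixed $\epsilon>0$ such that

$$
\chi(t)\le1-\frac{bt^2}{4k}\le1-\frac{4b}k\qquad(4\le t\le\epsilon\sqrt k).
$$

For $t>\epsilon\sqrt k$, Eq. (10) gives $\chi(t)\le e^{-b\epsilon^2/2}+o(1)$, which is also below $1-4b/k$ for large $k$. Equations (6) and (9) now yield

$$
\Psi_p-1\le[\kappa(2)-1]\Pr(t=2)-\Big(\frac{4b}k-e^{-ck}\Big)\Pr(t\ge4)\le0 .
$$

This proves sufficiency for all $m$ above some $m_0$.

*Fixed $m\le m_0$.* Choose $\zeta\in(\beta_0,\alpha)$. For real $\theta>1$ we have $\mu(\theta)=1+\beta_0(\theta-1)$, so we can fix $\theta>1$ with $\mu(\theta)<\theta^\zeta$. Equation (7) with $\ell=1$ and Markov's inequality give

$$
\Pr(t\ge\zeta k)\le e^{-ck}\Pr(t>0).
$$

For $t\le\zeta k$ and large $k$,

$$
\kappa(t)=\sum_{j=0}^m\binom mj\Big(-\frac2\alpha\Big)^j\frac{\binom tj}{\binom kj}
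=\Big(1-\frac{2t}{\alpha k}\Big)^m+O\Big(\frac t{k^2}\Big)\le1-\frac{ct}k .
$$

Since $|\kappa|\le r^m$ always,

$$
\Psi_p-1\le-\frac ck\Pr(0<t<\zeta k)+r^m\Pr(t\ge\zeta k)\le0
$$

for large $k$. Only finitely many values of $m$ need this argument, so Eq. (4) is proved.

*The cases $m\le3$.* For $m=1$, the claim is $a_1\le1$. Since $1/2<\alpha<1$, the smallest admissible $k$ for $m=2$ is $3$. There $t\le2$, and Eq. (6) suffices.

For $m=3$, the smallest admissible $k$ is $4$ or $5$, and only $t=4$ remains to be checked. If $k=4$, then $\kappa(4)=-r^3<0$. If $k=5$, then $r>2$ and $\kappa(4)=(6r^2-4r^3)/10<0$.

## IV. The advantage of joint measurements

Above the threshold, entangled measurements help. We first find the limit of $R$ in the critical window and a measurement that attains it. We then find the exponential rate, and finally transfer the results to the trace distance.

### A. The critical window

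*If $k\to\infty$ and $(m-\alpha_*k)/\sqrt k\to s$, then*

$$
R\to\exp\Big[\frac{(q+1)p_*}2\,s_+^2\Big],\qquad s_+=\max\{s,0\}.
\tag{13}
$$

Write $w=\beta_0k+x\sqrt k$, and put

$$
x_0=p_*s,\qquad v_0=\beta_0(1-\beta_0),\qquad v_1=\alpha_*p_*(1-p_*).
$$

Under $B_{p_*}$, the variable $x$ converges in distribution to a Gaussian with mean $x_0$ and variance $v_1$. Direct calculation gives $v_0+v_1=p_*/(q+1)$, and $2(v_0-v_1)=\beta_0^2b$ at $p=p_*$.

For the upper bound, take $p=p_*-\xi/(\alpha_*\sqrt k)$ with $\xi$ fixed. The corresponding $\eta$ satisfies $\eta/\sqrt k\to2(x_0-\xi)/\beta_0$. Maximizing Eq. (10) over $t\ge0$ and using Eq. (9), we find

$$
\max_\psi\Psi_p(\psi)\le\exp\frac{(x_0-\xi)_+^2}{2(v_0-v_1)}+o(1).
$$

For every ensemble, the Cauchy–Schwarz inequality gives

$$
\bar\Psi_p\sum_{w=0}^m\frac{B_{p_*}(w)}{\bar a_w}\ge\Big[\sqrt{pp_*}+\sqrt{(1-p)(1-p_*)}\Big]^{2m}\to\exp\Big(-\frac{\xi^2}{4v_1}\Big).
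$$

The term $w=0$ tends to zero, so Eq. (1) implies

$$
\limsup\ln R\le\frac{\xi^2}{4v_1}+\frac{(x_0-\xi)_+^2}{2(v_0-v_1)} .
$$

For $s\le0$, choose $\xi=0$. For $s>0$, choose $\xi=2v_1x_0/(v_0+v_1)$. The bound becomes $x_0^2/[2(v_0+v_1)]$, which is the exponent in Eq. (13).

For the lower bound with $s>0$, select $g=\lceil\lambda\sqrt k\rceil$ parties at random. Perform a rank-one tight IC measurement jointly on them, and the product SIC POM on the others. The joint part has $\bar A_u=\binom gu(q^2-1)^u/(q^g+1)$ for $u\ge1$ [1], and $\bar A_0=1$. Sector lengths convolve under tensor products, so

$$
\bar a_w\ge\frac{q^g}{q^g+1}\,\frac{\Pr(X_g=w)}{\Pr(X_0=w)},
$$

where $X_g$ is a sum of independent binomial variables with parameters $(g,1-q^{-2})$ and $(k-g,\beta_0)$. Its mean is $\beta_0k+gv_0$. By the local central limit theorem, the right side tends to $\exp(\lambda x-\lambda^2v_0/2)$, uniformly for bounded $x$.

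With probability $\epsilon$, perform the product SIC POM on all parties instead. This ensures $\bar a_w\ge\epsilon$ and controls the tails in $x$. We obtain

$$
\limsup\sum_w\frac{B_{p_*}(w)}{\bar a_w}\le\frac1{1-\epsilon}\exp\Big[-\lambda x_0+\frac{\lambda^2}2(v_0+v_1)\Big].
$$

Choosing $\lambda=(q+1)s$ and letting $\epsilon\to0$ proves Eq. (13). For qubits, it is thus asymptotically optimal to measure about $3(m-5k/9)$ randomly chosen parties jointly.

### B. The exponential regime

*Suppose $m/k\to f>\alpha_*$, and let $\beta$ be the root in $(\beta_0,f)$ of $\beta^2=(q^2-1)^2(f-\beta)(1-\beta)$. Then*

$$
\frac1k\ln R\to\Lambda(f)=f\ln\Big[(1+\gamma)\Big(1-\frac\beta f\Big)\Big]+\ln[q(1-\beta)]>0 .
\tag{14}
$$

Let $D$ denote the binary relative entropy. Put $D_+(z)=D(z\|\beta_0)$ for $z>\beta_0$, and $D_+(z)=0$ otherwise. We first show that

$$
\ln\max_\psi a_w(\psi)=kD_+(w/k)+O(\ln k).
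\tag{15}
$$

For $0\le y\le1$, the operator $1+y\Sigma_i$ has norm $1+(q-1)y$. This gives the known bound

$$
\sum_wA_wy^w\le[1+(q-1)y]^k,
$$

which also follows from multiplicativity for the depolarizing channel [15]. If $w\le\beta_0k$, take $(q-1)y=w/(k-w)$ to obtain $a_w\le k+1$. Product states have $a_w=1$, so Eq. (15) holds in this range.

If $w>\beta_0k$, take $y=1$ to obtain $A_w\le q^k$. For a matching state, put $\ell=k-w$. Place $g=k-q\ell\ge1$ parties in the state $q^{-1/2}\sum_j|j\rangle^{\otimes g}$, and the others in a pure product state. The off-diagonal part of the first factor has full weight and contributes $(q-1)q^{g-1}$ to $A_g$. Therefore

$$
A_w\ge(q-1)q^{g-1}\binom{q\ell}{\ell}(q-1)^{(q-1)\ell}\ge\frac{q^k}{2(k+1)} .
$$

Dividing by $\binom kw(q-1)^w$ proves Eq. (15).

A uniform ensemble of $m$ maximizers, one for each $w$, attains all these maxima within a factor $m$. Equation (1) and Stirling's formula now give

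$$
\frac1k\ln R\to\min_{0\le z\le f}\big[fD(z/f\,\|\,p_*)+D_+(z)\big].
$$

The function in brackets is convex. Its minimum is positive because $p_*f>\beta_0$, and its stationary point is $z=\beta$. Evaluating it there gives Eq. (14).

At $f=1$ we find $\beta=1-q^{-2}$ and $e^\Lambda=1+1/q-1/q^2$, in agreement with Ref. [2].

### C. Mean trace distance

Consider an IC POM with canonical linear reconstruction at $\rho=1/d$. Let $\mathcal T$ be the limit, as $N\to\infty$, of $\sqrt N$ times the mean trace distance, averaged over the groups. Its value for the product SIC POM and its infimum over IC POMs satisfy

$$
\sqrt{R/3}\le\mathcal T^{\rm prod}/\mathcal T^{\rm opt}\le\sqrt{3R}.
\tag{16}
$$

The limiting error in the coordinates $x_W$ is $I^{-1/2}X$, where $I$ is the single-copy Fisher matrix and $X$ is a standard Gaussian vector [2]. The mean trace distance is convex in the matrix $I^{-1/2}$. It is also invariant when that matrix is conjugated by local unitaries and permutations. Averaging the matrix over these symmetries can therefore only lower $\mathcal T$.

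The averaged matrix is a scalar on each weight $w$, and Jensen's inequality shows that this scalar is at least $(K_w/\bar A_w)^{1/2}$. The resulting Gaussian error $Y$ of a group has $\mathrm E\,Y^2=v\cdot1$, with $q^mv\ge\mathcal E^{\rm opt}$ by Eq. (2). Wick's formula gives $\mathrm E\,\mathrm{tr}\,Y^4\le3q^mv^2$. By Hölder's inequality,

$$
\mathrm E\,\mathrm{tr}|Y|\ge\frac{(\mathrm E\,\mathrm{tr}\,Y^2)^{3/2}}{(\mathrm E\,\mathrm{tr}\,Y^4)^{1/2}}\ge q^m\sqrt{v/3}.
$$

For the product SIC POM, the same argument applies with $q^mv=\mathcal E^{\rm prod}$.

Conversely, the Cauchy–Schwarz inequality gives $2\mathcal T\le\sqrt{q^m\mathcal E(1/d)}$. IC POMs approach $\mathcal E^{\rm opt}$, as one sees by adding a small fraction of the product SIC POM to the construction in Sec. II B. Thus $2\mathcal T$ lies between $\sqrt{q^m\mathcal E/3}$ and $\sqrt{q^m\mathcal E}$ for both the product and the optimal values. This proves Eq. (16). The exponential advantage in trace distance consequently begins at the same fraction $\alpha_*$, with rate $\Lambda/2$.

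## V. Summary

We have determined the size of the subsystems at which joint measurements overtake product SIC POMs. Apart from at most finitely many pairs $(k,m)$ for each local dimension, the product SIC POM is exactly optimal among all adaptive single-copy protocols if and only if $m-1\le\alpha_*(k-1)$. For qubits, $\alpha_*=5/9$. The first improvement beyond the threshold comes from measuring a single pair in an entangled basis. The advantage then grows according to Eq. (13) in the critical window, and according to Eq. (14) beyond it.

Two points remain open. We have not estimated $k_0$, and we do not know whether any exceptional pair exists; there is none with $m\le3$. We have also not determined the subexponential prefactor of $R$ when $m/k$ stays above $\alpha_*$.
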